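\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{algorithm}{Algorithm}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cyc}{\operatorname{cyc}}
\newcommand{\SBM}{\mathrm{SBM}}

\title{Sublinear recovery with many communities:\\ the Kesten--Stigum bound as a query threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much of a sparse stochastic block model must be read in order to recover the communities of a small sample of its vertices. The model has $n$ vertices, $q=n^\chi$ communities, average degree $d$ and signal strength $\lambda$, and it is accessed through adjacency lists. With this many communities the Kesten--Stigum (KS) bound $d\lambda^2=1$ is not the information-theoretic threshold for recovery. Chin, Mossel, Sohn and Wein (2025) showed that for $q\gg\sqrt n$ it is not the computational threshold either.

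We prove that it is the query threshold. For all $0<\chi<\gamma<1$, a sample of $n^\gamma$ vertices can be weakly recovered with $n^{1-\Omega(1)}$ queries if and only if $d\lambda^2>1$. The lower bound is unconditional and holds for adaptive algorithms with unlimited computation. Above the KS bound the optimal query exponent is $\gamma+(1-\gamma)\frac{\log d}{2\log(d\lambda)}$, for all sample sizes when $q\ge\sqrt n$ and for all large enough $\gamma$ otherwise. When $q\ge\sqrt n$ this exponent is attained in polynomial time.
\end{abstract}

\section{Introduction}

In the sparse \emph{stochastic block model}, $n$ vertices are divided at random into $q$ communities. Two vertices are joined with probability $a/n$ if they share a community and with probability $b/n$ otherwise. The usual parameters are the average degree $d=\frac{a+(q-1)b}{q}$ and the signal strength $\lambda=\frac{a-b}{qd}$. For fixed $q$, Decelle, Krzakala, Moore and Zdeborov\'a~\cite{DKMZ} predicted that efficient recovery of the communities begins at the \emph{Kesten--Stigum (KS) bound} $d\lambda^2=1$. Efficient algorithms above the bound are known~\cite{AS}. For large $q$, exhaustive search succeeds below it~\cite{AS,BMNN}, so hardness below the bound is known only conditionally or for restricted classes of algorithms.

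Chin, Mossel, Sohn and Wein~\cite{CMSW} studied this prediction for $q=n^\chi$. For $\chi<1/2$ they located the threshold for low-degree polynomials at the KS bound. For $\chi>1/2$ they gave an efficient algorithm whenever $d\lambda^{1/\chi}>C(\log d)^2$, a region that extends below the bound. They also showed that the information-theoretic threshold is at $d\lambda\asymp1$. Carpentier, Giraud and Verzelen~\cite{CGV1,CGV2} gave low-degree lower bounds and algorithms supporting the new computational threshold, up to logarithmic factors, across edge densities. For $q\gg\sqrt n$, then, the KS bound is neither of the two usual thresholds.

These results assume that the entire graph is available. Suppose that we care only about a polynomially small fraction of the vertices and pay for each adjacency list that we read. We ask:
\begin{quotation}
\centering\emph{Can the communities of a small sample be recovered\\ without reading essentially the whole graph?}
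\end{quotation}
For every $\chi\in(0,1)$, we show that the answer is yes exactly when $d\lambda^2>1$. In particular, wherever the algorithm of~\cite{CMSW} crosses the KS bound, every algorithm must read $n^{1-o(1)}$ adjacency lists, even to classify a sample only slightly larger than the number of communities.

\subsection{Main results}

We fix $d>1$, $\lambda\in(0,1)$ and $0<\chi<\gamma<1$, and let $q=n^{\chi+o(1)}$ and $g=n^{\gamma+o(1)}$. In $G\sim\SBM(n,q,d,\lambda)$ the labels $\sigma^\star_v\in[q]$ are independent and uniform. Given the labels, the edges are independent, with $b=d(1-\lambda)$ and $a=b+qd\lambda$. The \emph{sample} is $S=\{1,\dots,g\}$.

\begin{definition}
A \emph{query} to a vertex returns the list of its neighbors. An algorithm knows the parameters, makes queries adaptively, may use randomness, and outputs $\widehat\sigma\in[q]^S$. Its \emph{alignment} on the sample is
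\[
A_S(\widehat\sigma,\sigma^\star)=\max_{\pi}\frac1g\sum_{v\in S}\one\{\widehat\sigma_v=\pi(\sigma^\star_v)\},
\]
where $\pi$ ranges over permutations of $[q]$. It \emph{weakly recovers the sample} if, for some constant $\delta>0$, the alignment exceeds $\delta$ with probability $1-o(1)$.
\end{definition}

For $S=[n]$ this is the notion of recovery in~\cite{CMSW}. No labels are given to the algorithm. The assumption $\gamma>\chi$ excludes a triviality: if $g=O(q)$, then using as many distinct labels as possible already gives constant alignment.

Write $s=d\lambda$ and $m=n/q$, and define $\kappa>0$ by $\lambda=d^{-\kappa}$. Then $d\lambda^2>1$ means $\kappa<1/2$, and $d\lambda^{1/\chi}>1$ means $\kappa<\chi$. Set
\begin{equation}\label{eq:tau}
\tau(\gamma)=\begin{cases}\gamma+\dfrac{1-\gamma}{2(1-\kappa)}&\text{if }d\lambda^2>1,\\[2mm] 1&\text{if }d\lambda^2\le1,\end{cases}
\qquad\qquad \gamma_*=1+\chi-\frac{\chi}{\kappa}.
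\end{equation}
Above the KS bound, $\tau$ is increasing, $\tau(\gamma)<1$ for $\gamma<1$, and $\gamma_*<1$.

\subsubsection{Achievability of sublinear recovery}

\begin{theorem}\label{thm:alg}
Suppose $d\lambda^2>1$, and let $\eps>0$.
\begin{enumerate}
\item The sample can be weakly recovered with at most $n^{\tau(\max\{\gamma,\gamma_*\})+\eps}$ queries.
\item If also $d\lambda^{1/\chi}>1$, the sample can be weakly recovered in polynomial time with at most $n^{\tau(\gamma)+\eps}$ queries.
\end{enumerate}
\end{theorem}

Both algorithms read only balls of prescribed radii around prescribed vertices. The first one then runs an exhaustive search.

\subsubsection{Query lower bound for recovery}

\begin{theorem}\label{thm:lower}
Let $\eps>0$. Every algorithm that makes at most $n^{\tau(\gamma)-\eps}$ queries satisfies $A_S(\widehat\sigma,\sigma^\star)\to0$ in probability.
\end{theorem}

There is no restriction on running time or adaptivity, and the critical case $d\lambda^2=1$ is included.

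\subsubsection{Phase transition at the KS bound}

The two theorems answer our question.

\begin{corollary}
The sample can be weakly recovered with $n^{1-\Omega(1)}$ queries if and only if $d\lambda^2>1$. In that case the optimal query exponent equals $\tau(\gamma)$ whenever $\gamma\ge\gamma_*$. This condition is automatic if $d\lambda^{1/\chi}\ge1$, and in particular if $\chi\ge1/2$.
\end{corollary}

The exponent $\tau(\gamma)$ does not depend on the number of communities. In the remaining region, where $d\lambda^{1/\chi}<1<d\lambda^2$ and $\gamma<\gamma_*$, we do not determine the optimal exponent. We show that it lies in $[\tau(\gamma),\tau(\gamma_*)]$, where $\tau(\gamma_*)=1+\chi-\frac{\chi}{2\kappa}<1$.

\subsubsection{Barriers to clustering oracles}

A \emph{clustering oracle} first makes some preprocessing queries. It then computes the label $\widehat\sigma_v$ of any requested vertex, as a function of $G$, $v$ and shared random bits.

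\begin{corollary}\label{cor:oracle}
Suppose that an oracle uses at most $n^{p}$ preprocessing queries and $n^{u}$ queries per vertex, and that its labels weakly recover all of $[n]$. Then $\max\{p,\gamma+u\}\ge\tau(\gamma)$ for every $\gamma\in(\chi,1)$. In particular, if $d\lambda^2\le1$ and $p<1$, then $u\ge1-\chi$.
\end{corollary}

\subsection{Proof techniques}

Our algorithms look for short paths between sample vertices. One path says little, since most short paths join different communities. Even many paths can mislead, since they may all use a single edge between two communities. We therefore search for an expander on part of the sample whose edges are realized by \emph{internally disjoint} paths. A first moment bound shows that most vertices of any such expander share a label, and a perfect matching argument shows that such expanders exist.

Most of the work is in the lower bound. An algorithm that could recognize the edges inside communities would follow only those and save a polynomial factor. Adaptive algorithms can recognize some of these edges, for instance those in triangles. They may also spend their queries very unevenly among the communities. Moreover, detection by triangles is easy~\cite{CMSW}, so we cannot argue that the answers resemble those from an Erd\H{o}s--R\'enyi graph.

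We instead measure what the algorithm knows by counting cycles. Call an edge a \emph{bond} if it arises from the excess connection rate inside a community. The proof has three steps.
\begin{enumerate}
\item Set aside $o(q)$ communities. If the explored bonds in the others contain $B$ independent cycles, their law is at most $\exp(O(B\log n+q\log^3n))$ times that of independent percolation.
\item We give each explored vertex a weight that measures the effort spent near it. Under independent percolation, clusters that are large relative to their weight are exponentially unlikely. We set aside the communities whose total weight is far above average.
\item New cycles appear at a rate controlled by the squared cluster sizes. For a suitable $B=o(g)$, the first two steps show that $B$ cycles can account for only $o(B)$ cycles. Hence the count never reaches $B$.
\end{enumerate}
It follows that almost all sample vertices lie in different clusters, whose labels cannot be predicted.

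Several ingredients come from earlier work. Bonds are the random-cluster representation~\cite{FK}, which also underlies the impossibility result for $d\lambda<1$ in~\cite{CMSW}. Paying for adaptivity with a density bound is familiar from adaptive data analysis~\cite{DFHPRR}. Our cluster estimate is a form of the tree-graph method of Aizenman and Newman~\cite{AN}. On the algorithmic side, exhaustive search justified by a first moment bound appears in~\cite{AS,BMNN}, and agreement between disjoint branches is the basis of Mossel's reconstruction with large alphabets~\cite{M}.

\subsection{Discussion and future directions}

Goldreich and Ron~\cite{GR} introduced property testing with adjacency lists and proved an $\Omega(\sqrt n)$ lower bound for testing expansion. Czumaj, Peng and Sohler~\cite{CPS} and Chiplunkar, Kapralov, Khanna, Mousavifar and Peres~\cite{CKKMP} gave sublinear testers for cluster structure. The latter also proved a lower bound of $n^{1/2+\Omega(\phi)}$ for two clusters of conductance $\phi$. Gluch, Kapralov, Lattanzi, Mousavifar and Sohler~\cite{GKLMS} constructed sublinear clustering oracles. These algorithms handle worst-case graphs whose clusters have small conductance, which corresponds to $\lambda$ near $1$. The lower bounds show that the clusters cannot even be detected, and they do not identify a threshold in $\lambda$.

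For block models, Kanade, Mossel and Schramm~\cite{KMS} studied local algorithms with some labels revealed. Basu, Mukherjee, Oettershagen and Thejaswi~\cite{BMOT} study exact recovery of all vertices from a noisy neighborhood oracle, where linearly many queries are necessary. In our problem there are no revealed labels, and the number of queries needed is polynomially larger than the output.

On trees, the KS bound is the threshold for every alphabet size if one sees only a census of the leaves~\cite{MP} or very noisy leaf labels~\cite{JM}. Theorem~\ref{thm:lower} is in the same spirit, except that the algorithm chooses what it sees and sees it exactly.

Our results leave two questions when there are fewer than $\sqrt n$ communities.

\begin{question}
Suppose $d\lambda^{1/\chi}<1<d\lambda^2$. What is the optimal query exponent for $\gamma<\gamma_*$? For which such parameters can $n^{1-\Omega(1)}$ queries and polynomial time be achieved together?
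\end{question}

\subsection{An intuition which gives the SNR $d\lambda^2$}

The following calculation is only a heuristic. A ball of radius $r$ has about $d^r$ vertices, of which about $s^r$ are joined to the center within its community. A community has $n/q$ vertices and $g/q$ sample vertices. So the ball around a sample vertex meets another such ball inside its community when $(g/q)s^{2r}\approx n/q$. Reading all the balls then costs
\[
g\,d^r\approx n\,\frac{d^r}{s^{2r}}=\frac{n}{(d\lambda^2)^r},
\]
which is sublinear exactly above the KS bound, where it equals $n^{\tau(\gamma)}$. These meetings stand out from accidental ones when $qs^{2r}\gg d^{2r}$, that is, when $\gamma>\gamma_*$. For $g\approx q$ this becomes the condition $d\lambda^{1/\chi}>1$ of~\cite{CMSW}.

\subsection*{Organization}
Section~\ref{sec:alg} proves Theorem~\ref{thm:alg}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower} and Corollary~\ref{cor:oracle}. Throughout, $n$ is large, logarithms are natural, and paths are self-avoiding.

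\section{Achievability of sublinear recovery}\label{sec:alg}

In this section $\kappa<1/2$, so $s>1$. We take $\eps>0$ small enough in terms of the fixed parameters and prove Theorem~\ref{thm:alg} with $3\eps$ in place of $\eps$.

\subsection{Algorithm preliminaries}

For $\gamma'\in[\chi,\gamma]$ define
\[
r(\gamma')=\Big\lceil\frac{(1-\gamma'+2\eps)\log n}{2\log s}\Big\rceil,\qquad
\theta(\gamma')=\chi-\frac{\kappa(1-\gamma')}{1-\kappa}.
\]
The function $\theta$ is increasing, and it is positive exactly when $\gamma'>\gamma_*$. Let $g'=n^{\gamma'+o(1)}$, $k'=g'/q$ and $r=r(\gamma')$. Since $d=s^{1/(1-\kappa)}$ and $1/(1-\kappa)<2$,
\begin{equation}\label{eq:scales}
\begin{aligned}
g'd^{r}&\le n^{\tau(\gamma')+2\eps+o(1)},&\qquad k's^{2r}/m&=n^{2\eps+o(1)},\\
k'd^{2r}/n&\le n^{-\theta(\gamma')+4\eps+o(1)},& k's^{r}/m&\le n^{-\Omega(1)}.
\end{aligned}
\end{equation}
A ball of radius $r$ has expected size $O(d^r)$. By Markov's inequality, querying the balls around $g'$ prescribed vertices takes $o(n^{\tau(\gamma')+3\eps})$ queries with high probability. Our algorithms stop if they exceed their budget.

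Let $k=g/q$. With high probability each community has at most $2k$ sample vertices.

\begin{lemma}\label{lem:easy}
\begin{enumerate}
\item Suppose each community has at most $2k$ sample vertices. If $\widehat\sigma$ gives distinct labels to at least $cq$ disjoint subsets of $S$, each containing at least $ck$ vertices of one community, then $A_S(\widehat\sigma,\sigma^\star)\ge c^3/2$.
\item If a set $[g']\supseteq S$ can be weakly recovered with $T$ queries, then so can $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
A community can serve for at most $2/c$ of the subsets, so at least $c^2q/2$ of them have distinct communities. This gives the first part. For the second, permute the names in $[g']$ uniformly at random before running the algorithm. Then $S$ is a uniform $g$-subset, independent of the permuted instance. With high probability it contains at least half of its expected share of the correctly labeled vertices.
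\end{proof}

\subsection{Path counting}

A \emph{link} is a path of length at least two between sample vertices whose interior avoids $S$. Links are \emph{disjoint} if their interiors are disjoint.

\begin{lemma}\label{lem:links}
Condition on the labels of $S$. The expected number of systems of disjoint links of length $\ell$ joining prescribed pairs $(u_i,v_i)$, not necessarily distinct pairs, is at most
\[
\prod_i\frac{d^\ell+qs^\ell\one\{\sigma^\star_{u_i}=\sigma^\star_{v_i}\}}{n}.
\]
\end{lemma}
\begin{proof}
The matrix of edge probabilities is $\frac{dq}{n}(\lambda I+\frac{1-\lambda}{q}\one\one^\top)$. Averaging over the interior labels, a given link from $u$ to $v$ is present with probability $(d/n)^\ell(1-\lambda^\ell+q\lambda^\ell\one\{\sigma^\star_u=\sigma^\star_v\})$. These events are conditionally independent for disjoint links, and each link has at most $n^{\ell-1}$ possible interiors.
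\end{proof}

To construct links we grow trees inside the communities. Divide $S$ into a bounded number of \emph{levels}, where level $j$ has $qk_j=n^{\gamma_j+o(1)}$ vertices and $\chi<\gamma_j\le\gamma$. Put $r_j=r(\gamma_j)$. With high probability every community has $m\pm\sqrt m\log n$ vertices, of which $(1+o(1))k_j$ are in level $j$. The next lemma is conditional on such labels.

\begin{lemma}\label{lem:trees}
For each integer $\Delta\ge1$ there is $\rho\in(0,1)$ with the following property. In each community we can expose some pairs so that, with probability $1-o(1)$, at least $\rho k_j$ vertices of each level $j$ are \emph{fertile}. The fertile vertices are the roots of disjoint trees in the community that contain no other sample vertex. A fertile vertex of level $j$ has $\Delta$ children, and each child has a set of at least $\rho s^{r_j}$ descendants at depth $r_j$ from the root, called a \emph{port}. No pair of port vertices is exposed.
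\end{lemma}
\begin{proof}
Since $a/n\ge s/m$, we may thin the edges to have probability $s/m$. Grow the trees one at a time, to depth $r_j$ for a root in level $j$. To find the children of a vertex, expose its pairs with $m_1=\lfloor m-m/\log n\rfloor$ vertices of the community that are outside $S$ and not yet in a tree. As long as enough such vertices remain, the trees are independent Galton--Watson trees with offspring law $\mathrm{Bin}(m_1,s/m)$. Their expected total size is at most $mn^{-\Omega(1)}$ by~\eqref{eq:scales}, so enough vertices remain with probability $1-o(1)$.

The offspring mean is $s(1-O(1/\log n))$ and $r_j=O(\log n)$. So generation $r_j-1$ has mean $\Theta(s^{r_j})$ and second moment $O(s^{2r_j})$. By the Paley--Zygmund inequality it has size $\Omega(s^{r_j})$ with probability $\Omega(1)$. A root has exactly $\Delta$ children with probability $\Omega(1)$. The law of large numbers now gives the required number of fertile vertices. Finally, every exposed pair contains a vertex whose children were sought, and port vertices are not of this kind.
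\end{proof}

\subsection{Exhaustive search -- Theorem~\ref{thm:alg}(1)}

By Lemma~\ref{lem:easy}(2) and the continuity of $\tau$, we may assume $\gamma>\gamma_*$. Put $\theta=\theta(\gamma)>0$, $r=r(\gamma)$ and $\ell=2r+1$, and take $\eps\le\theta/48$. Fix a large even $\Delta\ge64/\theta$. Let $\rho$ be given by Lemma~\ref{lem:trees} with one level, and let $k_0=\lfloor\rho k\rfloor$.

An \emph{expander} is a simple $\Delta$-regular graph in which every set $U$ of at most half the vertices has at least $\Delta|U|/4$ outgoing edges. A \emph{frame} is a set of $k_0$ sample vertices that carries an expander whose edges are realized in $G$ by disjoint links of length $\ell$.

\begin{algorithm}
Query all vertices within distance $r$ of $S$. This reveals every link of length $\ell$. Find a largest family of at most $q$ disjoint frames and give them distinct labels. Label the rest of $S$ arbitrarily.
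\end{algorithm}

Theorem~\ref{thm:alg}(1) follows from Lemma~\ref{lem:easy}(1) and the next two lemmas.

\begin{lemma}
With high probability, every frame has more than $k_0/2$ vertices in one community.
\end{lemma}
\begin{proof}
Condition on the labels of $S$. If no community has a majority, then at least $\Delta k_0/8$ edges of the expander join different communities. There are at most $n^{k_0}$ vertex sets and at most $(\Delta k_0)^{\Delta k_0/2}$ regular graphs on each. Assign one factor $\Delta k_0$ to each edge and apply Lemma~\ref{lem:links}. By~\eqref{eq:scales}, every edge contributes at most $n^{3\eps}$, and an edge between communities contributes at most $n^{-\theta/2}$. The expected number of offending frames is therefore at most
\[
n^{k_0(1+3\eps\Delta/2-\theta\Delta/16)}\le n^{-k_0}.\qedhere
\]
\end{proof}

\begin{lemma}
With high probability, $\Omega(q)$ communities contain a frame.
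\end{lemma}
\begin{proof}
Take $k_0$ fertile vertices in one community. Join two of their $\Delta k_0$ ports if $G$ has an edge between them. These events are independent, and by~\eqref{eq:scales} each has probability at least $1-\exp(-\rho^2s^{2r}/m)\ge n^\eps/k$. Thus the graph on ports contains a copy of $G(\Delta k_0,n^\eps/k)$. This copy has an even number of vertices and average degree much larger than $\log n$, so it has a perfect matching with high probability~\cite{ER}.

Choose one of its perfect matchings uniformly. By symmetry this is a uniform perfect matching of the ports, so it defines a $\Delta$-regular configuration model on the fertile vertices. That multigraph is simple with probability $\Omega(1)$, and it is then a uniform regular graph~\cite{B80}. For large fixed $\Delta$, a uniform regular graph is an expander in our sense with high probability~\cite{B88}. Each matching edge extends through two trees to a link of length $2r+1$. The links are disjoint because they use different branches. So each community contains a frame with probability $\Omega(1)$, and these constructions are independent given the labels.
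\end{proof}

\subsection{Polynomial time -- Theorem~\ref{thm:alg}(2)}

Now $\kappa<\chi$, so $\theta:=\theta(\chi)=(\chi-\kappa)/(1-\kappa)>0$. Fix an integer $\Delta\ge6/\theta$ and take $\eps=(\gamma-\chi)/I$ for a large integer $I$. Divide $S$ into $I$ levels with $\gamma_j=\chi+j\eps$. Write $j^-=\max\{j-1,1\}$ and $\ell_j=r_j+r_{j^-}+1$.

\begin{algorithm}
For each $j$, query all vertices within distance $r_j$ of level $j$. Start with the partition of $S$ into singletons. For $j=1,\dots,I$ and each $u$ in level $j$, merge the class of $u$ with every class $U$ for which there are $\Delta$ disjoint links of length $\ell_j$ from $u$ to vertices of $U$ in level $j^-$. Give distinct labels to the $q$ largest classes, and label the rest arbitrarily.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:alg}(2)]
The query bound follows from~\eqref{eq:scales}, since $\tau$ is increasing. With high probability $G$ has polynomially many paths of length at most $\ell_1$. All $\Delta$-tuples of links can therefore be examined in polynomial time.

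For $u$ in level $j$ and a label $c\ne\sigma^\star_u$, Lemma~\ref{lem:links} bounds the probability of $\Delta$ such links from $u$ to community $c$ by
\[
\big(2k_{j^-}d^{2r_{j^-}+1}/n\big)^\Delta\le n^{-\theta\Delta/2}\le n^{-3}.
\]
So with high probability every class stays inside one community.

Consider a community in which Lemma~\ref{lem:trees} succeeds. Two ports of level $1$ have no edge between them with probability $\exp(-\Omega(s^{2r_1}/m))\le\exp(-n^{\eps/2})$. For $j\ge2$, divide the fertile vertices of level $j-1$ into $\Delta$ nearly equal groups. A given port of level $j$ has no edge to the ports of a given group with probability $\exp(-\Omega(k_{j-1}s^{2r_j}/m))\le\exp(-n^{\eps/2})$. With high probability none of these failures occurs. Then any two fertile vertices of level $1$ are joined by $\Delta$ disjoint links. Each fertile vertex of a later level has $\Delta$ disjoint links to fertile vertices of the previous level, one to each group. Hence all fertile vertices of the community end in one class, which has size $\Omega(k)$. With high probability this happens in $(1-o(1))q$ communities, and Lemma~\ref{lem:easy}(1) applies.
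\end{proof}

\section{Query lower bound}\label{sec:lower}

We may assume $\tau(\gamma)-\eps>\gamma$. Put $N=\lceil n^{\tau(\gamma)-\eps}\log n\rceil$. With $\beta_0=\min\{\kappa,1/2\}$, definition~\eqref{eq:tau} says that $\tau(\gamma)+(\tau(\gamma)-\gamma)(1-2\beta_0)=1$. We can therefore fix $\beta\in(0,\beta_0)$ and $\zeta>0$ such that
\[
B=\lceil gn^{-\zeta}\rceil,\qquad M=N/B,\qquad K=B\log^2n
\]
satisfy
\begin{equation}\label{eq:params}
NM^{1-2\beta}\le n^{1-\zeta},\qquad q\le Bn^{-\zeta}.
\end{equation}
We condition on the community sizes $n_c$ and assume that $|n_c-m|\le\sqrt m\log n$ for all $c$, which holds with high probability.

\subsection{The exploration process}

We first replace the graph by a more informative experiment whose likelihood is explicit. Take $q$ groups of $\bar m=\lceil m+m/\log n\rceil$ \emph{slots}. In group $c$, declare $n_c$ slots \emph{real} and the others \emph{dummy}. Define $\rho_0,\rho_1$ by $e^{-\rho_0}=1-b/n$ and $e^{-\rho_0-\rho_1}=1-a/n$, and let
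\[
\bar d=q\bar m\rho_0+\bar m\rho_1=d+o(1),\qquad \bar\lambda=\bar m\rho_1/\bar d=\lambda+o(1).
\]
The process creates \emph{nodes} $t=1,\dots,N$ in order.
\begin{itemize}
\item Node $t$ is declared a root or given a parent $p(t)<t$. This choice is a function of the earlier observations and of independent auxiliary randomness $\xi$.
\item If $t$ has a parent, the \emph{tree edge} $\{t,p(t)\}$ is a \emph{bond} with probability $\bar\lambda$. In that case $t$ receives a uniform slot in the group of its parent. In all other cases it receives a uniform slot among all slots. The \emph{color} of $t$ is the group of its slot.
\item We observe whether the slot is real, and the first node $f(t)\le t$ with the same slot. If $f(t)<t$, we call $t$ a \emph{collision} and add a \emph{collision edge} $\{t,f(t)\}$.
\end{itemize}
Let $\Gamma_t$ be the multigraph on $[t]$ formed by the tree edges and collision edges. Bonds and collision edges are called \emph{open}. The components of the open subgraph are \emph{clusters}, and each has a single color. Let $D_j^t(v)$ be the number of descendants of $v$ in $[t]$ exactly $j$ generations below $v$.

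\begin{lemma}\label{lem:sim}
Any algorithm with at most $n^{\tau(\gamma)-\eps}$ queries can be coupled with such a process so that the following hold with high probability. The sample is represented by $g$ roots whose colors are the true labels. The output is a function of $\xi$ and the observations. Finally,
\begin{equation}\label{eq:growth}
D^N_j(v)\le\bar d^{\,j}\log^2n\qquad\text{for all $v$ and $j$.}
\end{equation}
\end{lemma}
\begin{proof}
Identify the real slots with the vertex names by a uniform bijection, revealed as needed. To locate an unseen name, create roots until a new real slot appears. We begin by locating all of $S$. When a vertex is first queried, give the first node of its slot $\mathrm{Pois}(\bar d)$ children. A child that lands in a new real slot gives that slot a uniform unused name.

The numbers of children in the different slots are independent Poisson variables. Their mean is $\rho_0+\rho_1$ inside the parent's group and $\rho_0$ outside it. So the slots are hit independently, with probabilities $a/n$ and $b/n$. Answer the query with the other, not yet queried, real slots that were hit, together with the previously queried vertices that listed this vertex. This reproduces the block model exactly. The expected number of nodes used is $O(n^{\tau(\gamma)-\eps})=o(N)$. We cut the process off at $N$ nodes, or pad it with roots.

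For~\eqref{eq:growth}, sample the offspring numbers in advance as Galton--Watson trees. When a node is created, the tree below it has not been examined, so its generation sizes $Z_j$ have their unconditional law. The functions $\psi_j(z)=\log\EE\exp(zZ_j/\bar d^{\,j})$ satisfy $\psi_{j+1}(z)=\bar d(e^{\psi_j(z/\bar d)}-1)$. By induction, $\psi_j(z)\le z+4z^2/(\bar d-1)$ for all $j$ and all small $z\ge0$. Markov's inequality and a union bound over $v,j\le N$ finish the proof.
\end{proof}

From now on $S$ also denotes the set of roots representing the sample.

\subsection{Comparison with independent percolation}

Fix $t\le N$ and a set $J$ of at most $2q/\log n$ colors, and put $q'=q-|J|$. The \emph{pool} consists of the nodes in $[t]$ with colors outside $J$. The \emph{view} consists of $\xi$, the observations up to time $t$, the set of pool nodes, and the colors of the other nodes in $[t]$. Let $\cyc(t,J)$ be the cycle rank of the open graph on the pool, that is, edges minus nodes plus components.

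Given a view, the \emph{reference law} is defined as follows. Each tree edge between pool nodes is a bond independently with probability
\[
\lambda'=\frac{\bar\lambda}{\bar\lambda+(1-\bar\lambda)q'/q}=\lambda+o(1).
\]
Each resulting pool cluster then receives an independent uniform color outside $J$.

\begin{lemma}\label{lem:compare}
Let $\mathcal E$ be an event determined by the view and by the bonds and colors in the pool. If its reference probability is at most $e^{-K}$ for every view, then
\[
\PP\big(\mathcal E,\ \cyc(t,J)\le B\big)\le e^{-K/2}.
\]
\end{lemma}
\begin{proof}
Condition on $\xi$. Consider the \emph{merged} process, which chooses parents by the same rule but treats the $q'$ groups outside $J$ as one group. In it, a child of a pool node enters the pool through a bond with probability $\bar\lambda$, and without a bond with probability $(1-\bar\lambda)q'/q$. In both cases its slot is uniform in the merged group. Hence, given the view, the bonds of the merged process have the reference law.

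Fix a view, a set $\omega$ of bonds in the pool, and a coloring of the pool that is constant on clusters. Suppose that the pool has $N_*$ nodes, occupying $R$ distinct real slots and $R'$ distinct dummy slots. Let $R_c,R'_c$ be these counts within color $c$. Put $n'_c=\bar m-n_c$, and let $n_*,n'_*$ be the sums of $n_c,n'_c$ over $c\notin J$. We divide the true probability of these data by the probability of the view and $\omega$ in the merged process.

The factors for nodes outside the pool cancel. Each of the $N_*-|\omega|$ pool nodes without a bond to a parent has a factor $1/q$ for its color in place of $q'/q$. Writing $(x)_i$ for the falling factorial, the ratio is thus
\begin{equation}\label{eq:ratio}
(q')^{|\omega|-N_*}\cdot
\frac{\bar m^{-N_*}\prod_{c\notin J}(n_c)_{R_c}(n'_c)_{R'_c}}{(q'\bar m)^{-N_*}(n_*)_R\,(n'_*)_{R'}}.
\end{equation}
Consider $n_*$ independent uniform colors outside $J$, conditioned to have counts $(n_c)$. The probability that they begin with a prescribed word having counts $(R_c)$ is $\prod_c(n_c)_{R_c}/(n_*)_R$. This is at most $(q')^{-R}$ divided by the probability of the conditioning event. By the method of types~\cite[Theorem~11.1.4]{CT}, and since relative entropy is at most the $\chi^2$ divergence, that event has probability at least
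\[
(n_*+1)^{-q'}\exp\Big(-\sum_{c\notin J}\frac{(n_c-n_*/q')^2}{n_*/q'}\Big)\ge e^{-9q\log^3n}.
\]
The same bound holds for the dummy slots, because $n'_c\ge m/(2\log n)$.

So~\eqref{eq:ratio} is at most $e^{18q\log^3n}(q')^{|\omega|-R-R'}$. The pool has $N_*-R-R'$ collision edges, so $|\omega|-R-R'$ equals its cycle rank minus its number of clusters. The factor $1/q'$ per cluster is exactly the reference probability of the coloring. Summing over the data in $\mathcal E$ with cycle rank at most $B$ gives the bound $e^{18q\log^3n}q^Be^{-K}$, which is at most $e^{-K/2}$ by~\eqref{eq:params}.
\end{proof}

\subsection{Cluster sizes in independent percolation}

The next lemma concerns a fixed graph. The weight of a path is the product of its edge weights, and a path with no edges has weight $1$.

\begin{lemma}\label{lem:perc}
Fix $\eta,C_1>0$. Let $H$ be a multigraph on at most $n$ vertices. Suppose that its edges are open independently, and that each edge has weight at least $e^\eta$ times its probability of being open. Let $y:V(H)\to[1,\infty)$ be such that, for every vertex $v$ and every $h\ge1$, the paths from $v$ all of whose other vertices have $y\le h$ have total weight at most $y_v+C_1h$. For an open component $\cC$ put
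\[
\varphi(\cC)=\frac{|\cC|^2}{\sum_{v\in\cC}y_v^2}.
\]
Then, with probability at least $1-e^{-K}$,
\begin{equation}\label{eq:perc}
\sum_{\cC}\varphi(\cC)\one\{\varphi(\cC)\ge\log^4n\}\le K\log^4n.
\end{equation}
\end{lemma}
\begin{proof}
For a nonempty vertex set $A$, let $X_h(A)$ count the vertices reachable from $A$ by an open path whose vertices after the first have $y\le h$. We bound its $j$th moment. Given reachable vertices $v_1,\dots,v_j$, start with $W_0=A$. Let $P_i$ be the part of such a path to $v_i$ from its last visit to $W_{i-1}$ onwards, and add its vertices to obtain $W_i$. The paths $P_1,\dots,P_j$ are edge-disjoint and determine $v_1,\dots,v_j$.

Let $l_i$ be the total length of $P_1,\dots,P_i$, and put $Y=\sum_{v\in A}(y_v+C_1h)$ and $C_2=C_1+1$. Given the earlier paths, the choices for $P_i$ have total weight at most
\[
Y+C_2hl_{i-1}\le(Y+C_2hj/\eta)\,e^{\eta l_{i-1}/j}.
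\]
All $j$ paths are open with probability at most $e^{-\eta l_j}\le\prod_ie^{-\eta l_{i-1}/j}$ times the product of their weights. Summing over $P_j,\dots,P_1$ in this order gives $\EE X_h(A)^j\le(Y+C_2hj/\eta)^j$.

Apply Markov's inequality with $j=\lceil K+3|A|\log n\rceil$. Take a union bound over $A$ and over powers of two $h\in[1,n]$. With probability at least $1-e^{-K}$, all of them satisfy
\begin{equation}\label{eq:reach}
X_h(A)\le C_3\log n\sum_{v\in A}(y_v+h)+C_3hK,
\end{equation}
where $C_3$ depends only on $\eta$ and $C_1$.

Let $\cC$ have $\varphi(\cC)\ge\log^4n$, and put $w=\sum_{v\in\cC}y_v^2$. Assign to it the least power of two $h\ge w\log^2n/|\cC|$. Then $w/h\le|\cC|/\log^2n$ and $h\le2|\cC|/\log^2n$. Let $A_\cC$ consist of the vertices of $\cC$ with $y>h$, or of any one vertex of $\cC$ if there are none. All of $\cC$ is counted by $X_h(A_\cC)$, and
\[
\sum_{v\in A_\cC}(y_v+h)\le2(w/h+h)\le6|\cC|/\log^2n.
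\]
Apply~\eqref{eq:reach} to the union of the sets $A_\cC$ over the components assigned to a given $h$. These components have total size at most $2C_3hK$. Since $\varphi(\cC)\le2|\cC|\log^2n/h$, they contribute at most $4C_3K\log^2n$ to~\eqref{eq:perc}. There are $O(\log n)$ values of $h$.
\end{proof}

\subsection{Weighted paths in the explored graph}

Give tree edges weight $\nu=\bar d^{\,-\beta}$ and collision edges weight $2$. Since $\beta<\kappa$, these weights exceed the reference probabilities of being open by a constant factor $e^\eta>1$. Put
\[
L_j=\min\{\bar d^{\,j}\log^2n,\ (j+1)^2M\}.
\]
The sequence $\nu^j\min\{\bar d^{\,j},M\}^{1/2}$ grows geometrically until $\bar d^{\,j}\approx M$ and then decays geometrically. Hence~\eqref{eq:params} gives
\begin{equation}\label{eq:sum}
\sum_{j\ge0}\nu^j\sqrt{NL_j}\le n^{o(1)}\sqrt{NM^{1-2\beta}}\le n^{(1-\zeta)/2+o(1)}.
\end{equation}
This is the estimate that determines the exponent $\tau$.

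A node $v$ is \emph{light at time $t$} if $D^t_j(v)\le L_j$ for all $j$, and \emph{heavy} otherwise. Let $H_{t,J}$ be the subgraph of $\Gamma_t$ induced by the pool nodes that are light at time $t$. It is determined by the view. For a node $v$ of $H=H_{t,J}$, let $y^H_v$ be the total weight of the paths in $H$ from $v$ that do not begin with the tree edge to $p(v)$.

Every path from $v$ climbs $i\ge0$ tree edges and then follows a path counted by $y^H_{p^i(v)}$. Thus, under the reference law, Lemma~\ref{lem:perc} applies to $H$ and $y^H$ with $C_1=\nu/(1-\nu)$.

A color is \emph{crowded} if more than $N\log n/q$ nodes have that color at time $N$. A collision $t$ is \emph{early} if fewer than $N\log n/q$ previous nodes have its color. All collisions in uncrowded colors are early. Put $\ell=\lceil(\log n)^{1/4}\rceil$. A sample node of $H$ is \emph{quiet} if no collision edge of $H$ has an endpoint at most $\ell$ generations below it.

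\begin{proposition}\label{prop:geom}
With high probability the following hold.
\begin{enumerate}
\item At most $2B$ nodes are ever heavy. Every node meets at most $\log^3n$ tree edges and early collision edges.
\item There is $y^*:[N]\to[1,\infty)$ with $\|y^*\|_2^2\le n^{1-\zeta+o(1)}$ such that $y^{H_{t,J}}\le y^*$ for every $t$ and every $J$ containing the crowded colors.
\item For every such $J$, all but $o(g)$ sample nodes of $H_{N,J}$ are quiet. The paths in $H_{N,J}$ between distinct quiet sample nodes have total weight at most $g/\log n$.
\end{enumerate}
\end{proposition}

The proof uses two martingale bounds. Let $X_t$ be a sum of adapted indicators, and let its \emph{compensator} $\bar X_t$ be the sum of their conditional probabilities. Then $z^{X_t}e^{-(z-1)\bar X_t}$ is a supermartingale for $z\ge1$, and so
\begin{equation}\label{eq:count}
\PP(X_N\ge j,\ \bar X_N\le x)\le(ex/j)^j,\qquad
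\PP(\exists t:X_t>2\bar X_t+3\log n)\le n^{-2}.
\end{equation}
We also use the matrix Freedman inequality~\cite[Corollary~1.3]{T}. Suppose that $N\times N$ martingale differences satisfy $\|Z_t\|\le2$, and that the sums of the conditional expectations of $Z_tZ_t^\top$ and of $Z_t^\top Z_t$ both have norm at most $v$. Then
\begin{equation}\label{eq:freedman}
\PP\Big(\Big\|\sum_tZ_t\Big\|\ge x\Big)\le2N\exp\Big(-\frac{x^2/2}{v+2x/3}\Big).
\end{equation}
At step $t$ we always condition on $\xi$, on everything about the earlier nodes, and on the bond status and color of $t$. The slot of $t$ is then uniform in its group.

\begin{proof}[Proof of Proposition~\ref{prop:geom}]
Put $\alpha=N\log n/n\le n^{-\zeta}\log n$. The definition of an early collision has two consequences.
\begin{itemize}
\item[(R1)] Node $t$ is an early collision with conditional probability at most $\alpha$.
\item[(R2)] For each $w$, the conditional probabilities that $t$ is an early collision with $f(t)=w$ sum over $t$ to at most $\alpha$.
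\end{itemize}

\emph{Step 1: heavy nodes and degrees.} We have $\sum_vD_j^N(v)\le N$ for each $j$. On the event~\eqref{eq:growth}, the number of heavy nodes is therefore at most $\sum_jN/((j+1)^2M)\le2B$. Put $i_0=\lceil4/\zeta\rceil$. By (R2) and~\eqref{eq:count}, with high probability no node equals $f(t)$ for $i_0$ early collisions $t$. Together with~\eqref{eq:growth} for $j=1$, this proves part~1.

\emph{Step 2: short paths have few collisions.} In this step we use only tree edges and early collision edges. By part~1, every ball of radius $\ell^2$ has $n^{o(1)}$ nodes. Say that an early collision $t$ \emph{hits} $v$ if $t$ or $f(t)$ is within distance $\ell^2$ of $v$ just before the collision edge is added. By (R1) and (R2), the compensator of the number of hits on $v$ is at most $2\alpha$ times the final size of its ball. By~\eqref{eq:count}, with high probability no node is hit $i_0$ times.

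We claim that if a path of length at most $\ell^2$ has at least $2^i-1$ collision edges, then $i$ of these collisions hit a common node of the path. This is trivial for $i=0$. For $i\ge1$, shorten the path so that it starts and ends with collision edges. Each of its nodes is then an endpoint of one of these edges or an ancestor of one. So the rest of the path is present when its last collision edge is added, and that collision hits every node of it. Deleting that edge leaves a subpath with at least $2^{i-1}-1$ collision edges, and the claim follows by induction. Thus every path of length at most $\ell^2$ has fewer than $i_1=2^{i_0}$ collision edges.

\emph{Step 3: the collision matrices.} For $j,j'\ge0$, let $F_{jj'}(v,v')$ count the early collisions $t$ such that $p^j(t)=v$, $p^{j'}(f(t))=v'$, and both $v$ and $v'$ are light at time $t$. Each step adds at most one matrix unit to $F_{jj'}$.

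A node acquires at most $L_j$ descendants in generation $j$ while it is light. By (R1) and (R2), the compensator of $F_{jj'}$ therefore has row sums at most $\alpha L_j$ and column sums at most $\alpha L_{j'}$. Its norm is at most $\alpha\sqrt{L_jL_{j'}}$. The two predictable variations of the centered increments are dominated by the diagonal matrices of these row and column sums. By~\eqref{eq:freedman} and a union bound over $j,j'\le N$, with high probability
\begin{equation}\label{eq:norm}
\|F_{jj'}\|\le(1+\sqrt{\alpha L_j})(1+\sqrt{\alpha L_{j'}})\log^2n\qquad\text{for all }j,j'.
\end{equation}

Let $F_{\rm short}$ and $F_{\rm long}$ be the sums of $2\nu^{j+j'}(F_{jj'}+F_{jj'}^\top)$ over $j+j'\le\ell$ and over $j+j'>\ell$, respectively. By~\eqref{eq:sum}, $\sum_j\nu^j\sqrt{\alpha L_j}\le n^{-\zeta/2+o(1)}$. Hence~\eqref{eq:norm} gives
\[
\|F_{\rm short}\|=O(\log^2n),\qquad \|F_{\rm long}\|\le O(\ell\nu^\ell\log^2n)+n^{-\zeta/2+o(1)}.
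\]
The second bound is smaller than every fixed negative power of $\log n$. Consequently the entrywise nonnegative matrix
\[
\mathcal M=U\sum_{i\ge0}(F_{\rm long}U)^i,\qquad\text{where }U=\sum_{0\le i<i_1}F_{\rm short}^i,
\]
is well defined and has norm $(\log n)^{O(1)}$.

\emph{Step 4: summing over paths.} Let $H=H_{t,J}$, where $J$ contains the crowded colors, and consider a path counted by $y^H_v$. Its collision edges divide it into tree paths. Let $v_0=v,v_1,\dots,v_i$ be their highest nodes. A \emph{hop} from one highest node to the next descends $j$ generations, crosses a collision edge, and climbs $j'$ generations. The collision is early and both highest nodes were light when it occurred. So the hop is counted, with its weight, in $F_{\rm short}$ or in $F_{\rm long}$.

Since $i_1(\ell+1)\le\ell^2$, Step~2 rules out $i_1$ consecutive short hops. The possible final descents from $v_i$ have total weight at most $x_{v_i}$, where
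\[
x_u=\sum_{j\ge0}\nu^j\min\{D^N_j(u),L_j\}\ge1.
\]
Therefore $y^H\le y^*:=\mathcal Mx$. Since $\|x\|_2\le\sum_j\nu^j\sqrt{NL_j}$, part~2 follows from~\eqref{eq:sum}.

By~\eqref{eq:growth}, at most $gn^{o(1)}$ nodes lie at most $\ell$ generations below $S$. By (R1), (R2) and~\eqref{eq:count}, with high probability they meet $o(g)$ early collision edges. So only $o(g)$ sample nodes of $H_{N,J}$ are not quiet. A path between distinct quiet sample nodes begins with a long hop. It has no final descent, because it ends at a root. The total weight of these paths is thus at most $\one_S^\top F_{\rm long}\mathcal M\one_S\le g/\log n$, which proves part~3.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix $\delta\in(0,1)$. We first list the events to be excluded, then bound the number of cycles, and finally bound the alignment.

\emph{Three unlikely events.} For $t\le N$ and $|J|\le2q/\log n$, consider the following events. The last two are used only for $t=N$.
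\begin{itemize}
\item[(E1)] Inequality~\eqref{eq:perc} fails for the open components of $H_{t,J}$, with $y=y^{H_{t,J}}$.
\item[(E2)] The paths in $H_{N,J}$ between distinct quiet sample nodes have total weight at most $g/\log n$, and yet $\lceil\delta g\rceil$ of them are open and edge-disjoint.
\item[(E3)] Let $S^\circ$ consist of the first sample node in each pool cluster that meets $S$. For some permutation of the colors, $\widehat\sigma$ is correct on at least $\delta g$ nodes of $S^\circ$.
\end{itemize}
Given any view, each has reference probability at most $e^{-K}$. For (E1) this is Lemma~\ref{lem:perc}. For (E2), a union bound gives $(g/\log n)^j/j!$ with $j=\lceil\delta g\rceil$, which suffices because $K=o(g)$. For (E3), the output is determined by the view, and the colors on $S^\circ$ are independent given the bonds. So the probability is at most $q!\,2^g(q/2)^{-\delta g}\le e^{-K}$.

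There are at most $N2^q$ pairs $(t,J)$. By Lemma~\ref{lem:compare}, with high probability none of the three events occurs for any pair with $\cyc(t,J)\le B$. We may therefore choose $J$ after the process has finished.

\emph{The creation of cycles.} Node $t$ raises the cycle rank of the open graph, by one, exactly when it is a collision and $f(t)$ lies in the cluster that $t$ has joined through its tree edge. The conditional probability of this is at most $1/\bar m$ times the number of earlier nodes in that cluster. Clusters only grow and merge. So the compensator of the cycle rank in one color is at most $m^{-1}\sum|\cC|^2$, summed over the current clusters of that color. Apply~\eqref{eq:count} to each color. With high probability, for all $t$ and $J$,
\begin{equation}\label{eq:cycles}
\cyc(t,J)\le\frac2m\sum_{\text{pool clusters }\cC}|\cC|^2+3q\log n.
\end{equation}

\emph{There are few cycles.} Assume all of the above and the conclusions of Proposition~\ref{prop:geom}. For a set $A$ of nodes write $w(A)=\sum_{v\in A}(y^*_v)^2$, and put
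\[
W=\|y^*\|_2^2\log n/q\le m\,n^{-\zeta+o(1)}.
\]
Let $J$ consist of the crowded colors and the colors whose nodes have total $w$ greater than $W$. Then $|J|\le2q/\log n$. We claim that $\cyc(N,J)<B$. If not, then $\cyc(t,J)=B$ for some $t$, and so (E1) does not occur at $(t,J)$.

At that time, divide the pool into \emph{pieces}: the open components of $H_{t,J}$, and the heavy pool nodes as singletons. Set $\varphi=1$ on the singletons. Every piece $P$ satisfies $|P|^2\le\varphi(P)w(P)$. By Cauchy--Schwarz, every pool cluster satisfies
\[
|\cC|^2\le w(\cC)\sum_{P\subseteq\cC}\varphi(P).
\]
If $\cC$ has $j$ pieces, then $w(\cC)\le W$ gives
\[
|\cC|^2\le w(\cC)\log^4n+W\Big((j-1)\log^4n+\sum_{P\subseteq\cC}\varphi(P)\one\{\varphi(P)\ge\log^4n\}\Big).
\]
At most $2B\log^3n$ edges within the pool meet a heavy node, so the number of pieces exceeds the number of clusters by at most this amount. Summing over clusters and using~\eqref{eq:perc} and $q\le B$,
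\[
\sum_{\cC}|\cC|^2\le\big(\|y^*\|_2^2+W(2B\log^3n+K)\big)\log^4n\le mB\,n^{-\zeta+o(1)}.
\]
Now~\eqref{eq:cycles} and~\eqref{eq:params} give $\cyc(t,J)=o(B)$, a contradiction. This proves the claim, so neither (E2) nor (E3) occurs for this $J$.

\emph{The alignment is small.} With high probability every color has at most $2g/q$ sample nodes, so $o(g)$ sample nodes have a color in $J$. By Proposition~\ref{prop:geom}, all but $o(g)$ sample nodes are then quiet nodes of $H_{N,J}$.

A connected graph with $j\ge2$ marked vertices contains $\lfloor j/2\rfloor\ge j/3$ edge-disjoint paths between distinct marked vertices. Indeed, it suffices to take a pairing of least total length in a spanning tree. Since (E2) does not occur, at most $3\lceil\delta g\rceil$ quiet sample nodes share a piece with another. Passing from pieces to clusters merges at most $2B\log^3n=o(g)$ times. Hence $|S^\circ|\ge(1-3\delta-o(1))g$. Since (E3) does not occur,
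\[
A_S(\widehat\sigma,\sigma^\star)\le4\delta+o(1).
\]
As $\delta$ was arbitrary, Theorem~\ref{thm:lower} follows.\qed

\subsection{Clustering oracle implications -- Corollary~\ref{cor:oracle}}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
Permute the vertex names uniformly at random, run the preprocessing, and request only the labels of $S$. As in Lemma~\ref{lem:easy}(2), this weakly recovers the sample. It uses at most $n^p+gn^u$ queries, so Theorem~\ref{thm:lower} gives $\max\{p,\gamma+u\}\ge\tau(\gamma)$. The last assertion follows by letting $\gamma$ decrease to $\chi$.
\end{proof}

\end{document}
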